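# FOURIER NETWORKS LEARN THE GAUSSIAN KERNEL SVM AND STAY UNCERTAIN FAR FROM THE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Fourier network with fixed Gaussian frequencies is supposed to lose confidence away from its training set. The existing guarantee identifies the learned function only for a single training point. For larger training sets it assumes that training converges, and it concerns only a rescaled limit. We remove these restrictions. For every finite training set with binary labels, gradient flow on the phases and output weights of the infinitely wide network gives the logit $h\log t+O(\log\log t)$, uniformly on $\mathbb R^d$, where $h$ is the hard-margin support vector machine (SVM) of the Gaussian kernel. We determine exactly when the remainder is bounded. This holds for almost every training set, and the remainder then vanishes at infinity uniformly in time. As a consequence, confident predictions extend to radius $\sqrt{2\log\log t}$ and asymptotically no further. We also treat finite width, and show that the guarantee fails if the frequencies are trained.

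## 1 INTRODUCTION

A classifier should be unsure about inputs that lie far from everything it has seen. ReLU networks typically do the opposite: their confidence tends to one along rays to infinity (Hein et al., 2019).

The paper *Fourier Networks for Uncertainty Estimates and Out-of-Distribution Detection*, cited below as FN, proposes a sinusoidal last hidden layer as a remedy. It gives two results for one infinitely wide hidden layer with frozen Gaussian frequencies. Its Proposition 1 says that a single training point produces a Gaussian bump. Its Proposition 2 says that for a finite training set, if training converges, the rescaled limit vanishes at infinity. That the limit is a weighted sum of Gaussians is left as an experimental observation.

General results on implicit bias do not close this gap. The precise asymptotics of (Soudry et al., 2018) are for linear models, whereas training the phases makes the problem nonconvex. For nonlinear networks, the results of (Lyu & Li, 2020), (Kunin et al., 2023) and (Cai et al., 2025) assume that the data have been fitted and give first-order optimality only. The global result of (Chizat & Bach, 2020) assumes convergence. Appendix A has further comparisons.

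We prove the following, without assuming that training converges or fits the data:

- The network learns the Gaussian kernel SVM, with the same remainder orders as linear logistic regression. These orders are sharp.
- For almost every training set, the actual logit is small outside an explicit, slowly growing ellipsoid, at all times.
- A network with $N$ neurons approaches the same rescaled limit up to distance $e^{o(N)}$, but not up to distance $e^{CN}$.
- With trained frequencies, two training points can produce full confidence arbitrarily far away.

The next three sections state these results. The proofs are in Appendices B to D.

## 2 PROBLEM: WHAT DOES TRAINING CONVERGE TO?

Let $x_1,\dots,x_M\in\mathbb R^d$ be distinct, with labels $y_k\in\{\pm1\}$. The proof in FN treats the case in which all labels are $+1$.

A neuron has a frozen frequency $w\sim\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite, an output weight $u\in\mathbb R$, and a phase $b\in\mathbb R/2\pi\mathbb Z$. We assume that the initial pair $(u_0,b_0)$ is independent of $w$, has a bounded density, and satisfies $\mathbb Ee^{\lambda|u_0|}<\infty$ for all $\lambda$. Normal and uniform initializations qualify. FN does not ask for a density, but our result needs some condition of this kind: for the single point $x_1=0$, a neuron at $(0,\pi/2)$ never moves.

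The infinitely wide network and its loss are

$$f_t(x)=\mathbb E\big[u_t\cos(w\cdot x+b_t)\big],\qquad L=\sum_k\log(1+e^{-q_k}),\qquad q_k=y_kf_t(x_k).$$

With $e_k=1/(1+e^{q_k})$, gradient flow is

$$\partial_tu=\sum_ke_ky_k\cos(w\cdot x_k+b),\qquad \partial_tb=-u\sum_ke_ky_k\sin(w\cdot x_k+b).\tag{1}$$

Write $|x|_\Sigma^2=x^T\Sigma x$ and $K(x)=e^{-|x|_\Sigma^2/2}$. The hard-margin SVM of this kernel, without offset, is the unique function

$$h(x)=\sum_k\alpha_ky_kK(x-x_k)\quad\text{with}\quad \alpha_k\ge0,\quad y_kh(x_k)\ge1,\quad\alpha_k\big(y_kh(x_k)-1\big)=0 .$$

Following (Soudry et al., 2018), call the training set *degenerate* if some $k$ has both $\alpha_k=0$ and $y_kh(x_k)=1$.

**Theorem 1**: Write $f_t(x)=h(x)\log t+R_t(x)$.

1. For every training set, $\sup_x|R_t(x)|=O(\log\log t)$ as $t\to\infty$.
2. If the training set is not degenerate, then
$$\sup_{t\ge1}\sup_x|R_t(x)|<\infty\qquad\text{and}\qquad\lim_{|x|\to\infty}\ \sup_{t\ge1}|R_t(x)|=0 .$$
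3. If it is degenerate, then $\limsup_{t\to\infty}\sup_x|R_t(x)|/\log\log t\ge1/2$.

For any choice of labels, the degenerate training sets form a Lebesgue null set. ∎

In particular, the rescaled limit always exists, is a weighted sum of Gaussians, and decays at a Gaussian rate. This also corrects the formula for the limit in the proof of Proposition 2 of FN, which gives every frequency the same amplitude. The limiting amplitude at frequency $w$ is in fact proportional to $|\sum_k\alpha_ky_ke^{-iw\cdot x_k}|$.

The main obstacle is that a neuron can stall at $u=0$ with its phase a quarter period away from the useful one. The reason few neurons do so is that (1) preserves the measure $e^{u^2/2}\,du\,db$, however the $e_k$ vary in time.

## 3 PROBLEM: CONFIDENCE GROWS WITH TRAINING TIME

The predicted probability is $1/(1+e^{-f_t(x)})$, so it depends on the logit without rescaling. Decay of $\lim f_t/\log t$ does not control it, and neither does a bounded remainder. The uniform decay in Theorem 1 does.

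**Corollary 2**: Suppose the training set is not degenerate, and let $\varrho_t=\sqrt{2\log\log t}$ for $t\ge3$.

1. For every $\varepsilon>0$ there is $C$ such that $|f_t(x)|\le\varepsilon$ whenever $t\ge3$ and $|x|_\Sigma\ge\varrho_t+C$.
2. For almost every $x$ with $|x|_\Sigma<1$, we have $|f_t(\varrho_tx)|\to\infty$. ∎

So confident predictions asymptotically fill the ellipsoid of radius $\varrho_t$. Beyond a fixed distance from that ellipsoid, the predicted probabilities are close to $1/2$.

## 4 PROBLEM: "IDEALIZED" NETWORKS

Two idealizations of the network remain: infinite width and frozen frequencies.

For the first, draw an i.i.d. sequence of neurons and put

$$f^N_t(x)=\frac{\kappa_N}N\sum_{j=1}^Nu_j\cos(w_j\cdot x+b_j),\qquad\kappa_N\ge1 .$$

Each neuron follows (1), with $q_k=y_kf_t^N(x_k)$. The choice $\kappa_N=N$ is ordinary gradient flow for the network of FN, and $\kappa_N=1$ is the mean-field scaling.

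**Theorem 3**: For every training set, all scales $\kappa_N\ge1$, and all radii $d_N\ge1$ with $\log d_N=o(N)$, almost surely

$$\lim_{N\to\infty}\ \limsup_{t\to\infty}\ \sup_{|x|\le d_N}\Big|\frac{f^N_t(x)}{\log t}-h(x)\Big|=0 .$$

There is a constant $C$ such that this almost surely fails for $d_N=e^{CN}$. ∎

For the second, FN reports seeing no difference in experiments when large frequencies are trained. Over long times there is a difference, whatever the size of $\Sigma$.

**Proposition 4**: Add the equation $\partial_tw=-u\sum_ke_ky_k\sin(w\cdot x_k+b)\,x_k$ to (1). Train the infinitely wide network on the two points $\pm x_1\neq0$, both with label $+1$. Suppose the law of $(u_0,b_0)$ is invariant under $b_0\mapsto-b_0$. Then

$$f_t(nx_1)/\log t\to1\qquad\text{for every odd integer }n.\qquad∎$$

## 5 CONCLUSION

We addressed three gaps in the theory of Fourier networks:

- **Convergence:** With frozen frequencies, training always selects the Gaussian kernel SVM.
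- **Confidence:** For almost all data, the confident region has radius asymptotic to $\sqrt{2\log\log t}$.
- **Idealizations:** Finite width preserves the rescaled limit at all subexponential distances. Training the frequencies can destroy its decay.

Our results concern gradient flow with one logit, and the constants depend on the data. We have not treated discrete steps or several logits that share their phases.

## A MORE RELATED WORKS

The closest quantitative result is (Soudry et al., 2018). For linear logistic regression it gives the maximum margin vector times $\log t$, plus a remainder that is $O(\log\log t)$ in general and bounded for almost all data. This covers random Fourier features (Rahimi & Recht, 2007) when the phases are frozen too. It does not address trained phases or spatial decay of the remainder.

First-order optimality, as in (Kunin et al., 2023) and (Cai et al., 2025), cannot identify the limit in our model. The SVM built from any subset of neurons that separates the data is a first-order optimal point, once the other neurons are stalled. For wide networks with bounded activations, (Petit et al., 2026) prove global optimality provided the parameter distribution converges. Here the parameters diverge.

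Low confidence far from the data is proved in (Meinke & Hein, 2020) by combining a classifier with density models. Periodic activations are linked to stationary priors of Bayesian networks in (Meronen et al., 2021).

Our proofs borrow the smoothed margin and the idea of a monotone normalized margin from (Lyu & Li, 2020) and (Ji & Telgarsky, 2020). The dual weights and their entropy are used as in (Ji & Telgarsky, 2021). A long-time transfer from infinite to finite width appears in (Chizat & Bach, 2020). The saddle estimate within Lemma 5 is the classical Lyapunov–Perron argument.

## B PROOF OF THEOREM 1

Constants $C$ may change between lines and may depend on the data, on $\Sigma$ and on the initial law.

The flow is well defined. For any continuous $e:[0,t_0]\to[0,1]^M$, equation (1) has a solution with $|u|\le|u_0|+Mt$. By Gronwall's inequality, replacing $e$ by $\tilde e$ changes a neuron's output at $x_k$ by at most $Ce^{C|u_0|}\int_0^t|e-\tilde e|$, with $C$ depending on $t_0$. The prefactor is integrable, so Picard iteration on $e$ gives a unique global solution.

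### B.1 Complex coordinates and a new clock

For complex numbers put $\zeta\cdot\zeta'=\Re(\bar\zeta\zeta')$. For complex random variables put $\langle\zeta,\zeta'\rangle=\mathbb E[\zeta\cdot\zeta']$, with norm $\|\cdot\|$. Define

$$z=ue^{ib},\qquad\phi_k=y_ke^{-iw\cdot x_k},\qquad G_p=\sum_kp_k\phi_k\quad(p\in\mathbb R^M).$$

The Gram matrix $\langle\phi_k,\phi_l\rangle=y_ky_lK(x_k-x_l)$ is positive definite. Let $p^*$ minimize $\|G_p\|$ over the probability simplex, and put

$$G_*=G_{p^*},\qquad g=|G_*|\le1,\qquad\gamma=\|G_*\|>0 .$$

Optimality means that $\Delta_k:=\langle G_*,\phi_k\rangle-\gamma^2\ge0$, with equality when $p_k^*>0$. Hence $\alpha=p^*/\gamma^2$ and

$$\mathbb E\,\Re(G_*e^{iw\cdot x})=\gamma^2h(x),\qquad y_kh(x_k)=1+\Delta_k/\gamma^2 .$$

In B.1 and B.2 we keep an output scale $\kappa\ge1$, so that $q_k=\kappa\langle z,\phi_k\rangle$. For Theorem 1, $\kappa=1$.

Change time by $ds/dt=\sum_ke_k$, $s(0)=0$. Then $s\to\infty$, since a bound on $s$ would bound the $q_k$ and keep $ds/dt$ away from zero. Primes denote derivatives in $s$. Put

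$$p_k=\frac{e_k}{\sum_le_l},\qquad G=G_p,\qquad a+ic=e^{-ib}G\quad(a,c\text{ real}).$$

Equation (1) becomes

$$u'=a,\qquad b'=uc,\qquad z'=e^{ib}(a+iu^2c).\tag{2}$$

Let $\psi=-\log(e^L-1)$ and $W=\langle G,z'\rangle=\|a\|^2+\|uc\|^2$. If $\ell_k$ is the $k$-th term of $L$, then $e_k=1-e^{-\ell_k}=e^{-q_k-\ell_k}$. Therefore

$$e^{-\psi-L}=1-e^{-L}\le\sum_ke_k\le L\le e^{-\psi}.$$

Together with $L\ge\ell_k$ and $L'=-\kappa W\sum_ke_k$, this gives

$$\psi\le\min_kq_k,\qquad\psi'\ge\kappa W,\qquad|q_k-\psi+\log p_k|\le L.\tag{3}$$

### B.2 Convergence in direction

For $0<\theta<1$ put $J_\theta=(c^2-u^2c^2-\theta^{-2}a^2)_+\in[0,1]$.

**Lemma 1:** Drive (2) by any deterministic measurable path $p(s)$ in the simplex. Conditionally on $w$, the density of $(u_s,b_s)$ is at most $Ce^{u^2/2}$, with $C$ independent of the path, $s$ and $w$. Moreover $\mathbb EJ_\theta\le C\theta$, even if $J_\theta$ is evaluated with another simplex vector in place of $p(s)$.

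**Proof:** We have $\partial_ba=c$ and $\partial_bc=-a$. So the field $(a,uc)$ has divergence $-ua=-(u^2/2)'$. By Liouville's formula its flow has Jacobian $e^{-(u_s^2-u_0^2)/2}$, which gives the density bound.

Next, $J_\theta$ vanishes unless $|u|<1$ and $|a|<\theta|G|$. For fixed $w$ this set has area at most $C\theta$. ∎

**Lemma 2:** Let $\mathbb E$ denote either the expectation or an average over finitely many neurons whose Gram matrix is positive definite. Define $G_*$ and $\gamma$ accordingly. Then

$$F(s)=\frac{\|u\|^2}{2s^2}-\frac\psi{\kappa s}+\frac{\gamma^2}2$$

is nonincreasing and satisfies $F\ge\frac12\|z/s-G_*\|^2$. For $S>1$,

$$F(S)\le\sup_{s\le S}\mathbb EJ_\theta+\frac C{\theta^2\log S},$$

where $C$ depends only on $M$ and an upper bound for $\|u_0\|$.

**Proof:** By (3), $\psi/\kappa$ is at most both $\langle z,G_*\rangle$ and $\langle z,G\rangle=\langle u,a\rangle$. The first bound gives the lower bound for $F$. The second, with $\psi'\ge\kappa W$, gives

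$$F'\le-B/s,\qquad B:=\|a-u/s\|^2+\|uc\|^2 .$$

For $s\ge1$, the inequality $\|u\|\le\|u_0\|+\int_0^s\|a\|$ yields $\|u\|^2\le s\int_0^sW+Cs$. Also $\psi(0)\ge-L(0)\ge-C\kappa$, so $\psi/\kappa\ge\int_0^sW-C$. Since $W\ge\|a\|^2\ge\gamma^2-\|c\|^2$, we obtain

$$F(s)\le\frac1{2s}\int_0^s\|c\|^2+\frac Cs .$$

In particular $\int_1^\infty B/s\le F(1)\le C$. Integrating against $ds/s$ and using monotonicity gives

$$F(S)\log S\le C+\int_1^S\|c\|^2\,\frac{ds}s .$$

Finally, $c^2\le u^2c^2+J_\theta+\theta^{-2}a^2\mathbf 1_{|u|\le1}$ pointwise. Hence $\|c\|^2\le\mathbb EJ_\theta+2\theta^{-2}(B+s^{-2})$, and the claim follows. ∎

For the rest of Appendix B the width is infinite and $\kappa=1$. Lemmas 1 and 2 give $F\to0$. Thus $z/s\to G_*$, and $L$ decays exponentially in $s$.

To study the remainder, put

$$r=z-sG_*,\qquad\delta=\sum_k|p_k-p_k^*|,\qquad Q=\|G\|^2-\gamma^2=\|G-G_*\|^2+2\sum_kp_k\Delta_k .$$

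Then $|G-G_*|\le\delta$ and $\delta^2\le CQ$. Let $H=-\sum_kp_k\log p_k$, let $H_*$ be the entropy of $p^*$, and define

$$\Phi=s^2F-sH_*+1 .$$

By (3), $\langle z,G_*\rangle=\psi+H_*+\mathrm{KL}(p^*\|p)+O(L)$. Hence

$$\Phi=\tfrac12\|r\|^2+s\,\mathrm{KL}(p^*\|p)+1+O(sL).\tag{4}$$

So $\Phi=o(s^2)$, and $\Phi\ge\frac12(\|r\|^2+1)$ for large $s$.

Again by (3), $\langle u,a\rangle=\psi+H+O(L)$, so $\Phi'\le H-H_*-s(W-\gamma^2)+L$. We have $W-\gamma^2=Q+\|uc\|^2-\|c\|^2$. Splitting $\|c\|^2$ at $|u|=2$ gives

$$\Phi'\le H-H_*-sQ-\tfrac34s\|uc\|^2+sD+L,\qquad D:=\mathbb E\big[(g+\delta)^2\mathbf 1_{|u|<2}\big].\tag{5}$$

### B.3 Time spent with a small output weight

We now bound the integral of $D$. We first show that $g$ is rarely small.

**Lemma 3:** $\mathbb P(g\le\theta)\le C\theta^{1/M}$ for all $\theta>0$.

**Proof:** We use the Turán–Nazarov inequality (Nazarov, 1994). Let $P(\xi)=\sum_{k=1}^Mc_ke^{i\lambda_k\xi}$ with real $\lambda_k$, and let $E$ be a subset of positive measure of an interval $I$. Then

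$$\sup_I|P|\le(A|I|/|E|)^{M-1}\sup_E|P|$$

for an absolute constant $A\ge1$.

Choose a unit vector $v$ for which the numbers $(\Sigma^{1/2}v)\cdot x_k$ are distinct. Condition on the component of $\Sigma^{-1/2}w$ orthogonal to $v$. Then $G_*=P(\xi)$ for a standard normal $\xi$, with fixed distinct $\lambda_k$ and $|c_k|=p_k^*$.

Translating $\xi$ only changes the arguments of the $c_k$. By linear independence and compactness, $\sup_I|P|\ge1/C$ on every unit interval $I$. So $\{|P|\le\theta\}$ has measure at most $C\theta^{1/M}$ in each such interval. Summing against the Gaussian density proves the lemma. ∎

Fix a small absolute constant $\varepsilon\le1/15$, to be chosen in Lemma 5. For a neuron with $g>0$ put $\beta=b-\arg G_*$, so that

$$|a-g\cos\beta|\le\delta,\qquad|c+g\sin\beta|\le\delta .$$

Let $V$ and $X$ be $u/2$ and $2\cos\beta$, clipped to $[-1,1]$. We use the following terms.

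- The neuron is *settled* if $V=X=\pm1$. The event that it is not settled is $\mathcal U$.
- A time is *quiet* if $\delta\le\varepsilon g/8$, and *loud* otherwise. This depends on the neuron only through $w$.
- The set $Z=\{|V|+|X|\le2\varepsilon\}$ consists of small neighborhoods of the two saddles $(u,\beta)=(0,\pm\pi/2)$.
- $\mathcal E$ is the set of times at which $|u|<2$ and either the time is loud or $(u,\beta)\notin Z$. We put $\nu(I)=\int_{I\cap\mathcal E}(g+\delta)^2ds$.

**Lemma 4:** For each such neuron and each interval $I=[s_1,s_2]$,

$$\nu(I)\le Cg\,\mathbf 1_{\mathcal U}(s_1)+C\int_I\delta(\delta+|uc|)\,\mathbf 1_{\mathcal U}\,ds .$$

**Proof:** Let $\Omega(\xi)=\frac12(|\xi|-\varepsilon)_+^2$. Its derivative $\omega$ is odd and nondecreasing. Define

$$Y=\Omega(2)-\Omega(V+X)+\Omega(V-X),$$

so that $0\le Y\le C\mathbf 1_{\mathcal U}$. With $\Lambda_\pm=\omega(|V|+|X|)\pm\omega(|V|-|X|)\ge0$, at almost every time

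$$-Y'=\Lambda_-\operatorname{sgn}(X)V'+\Lambda_+\operatorname{sgn}(V)X'.$$

Consider a quiet time. Since $\sin^2\beta\ge3/4$ when $|X|<1$, we have

$$\operatorname{sgn}(X)V'\ge\frac g2\Big(\frac{|X|}2-\frac\varepsilon8\Big)\mathbf 1_{|u|<2},\qquad\operatorname{sgn}(V)X'\ge g|u|\,\mathbf 1_{|X|<1}.$$

These imply

$$-Y'\ge\frac{\varepsilon g}{16}\,\omega(|V|+|X|)\,\mathbf 1_{|u|<2},$$

as one sees in three cases.

- If $|V|+|X|\le\varepsilon$, both sides vanish.
- Otherwise, if $|X|\ge|V|$, then $|X|>\varepsilon/2$ and $\Lambda_-\ge\omega(|V|+|X|)$.
- In the remaining case, $|X|<1$, $|u|>\varepsilon$, and $\Lambda_+\ge\omega(|V|+|X|)\ge\Lambda_-$.

Thus $(g+\delta)^2\mathbf 1_{\mathcal E}\le-64\varepsilon^{-2}gY'$ at quiet times.

At loud times $g\le C\delta$. Also $Y'=0$ at almost every settled time, so $|Y'|\le C(\delta+|uc|)\mathbf 1_{\mathcal U}$ at loud times. Hence, at almost every time,

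$$(g+\delta)^2\mathbf 1_{\mathcal E}\le-64\varepsilon^{-2}gY'+C\delta(\delta+|uc|)\mathbf 1_{\mathcal U}.$$

Integrate over $I$. ∎

Define

$$\Phi_n=\max_{[2^n,2^{n+1}]}\Phi,\qquad\mu_n=4^{-n}\Phi_n,\qquad T_n=\mu_n^{-1/(12M)} .$$

Since $\frac12\le\Phi=o(s^2)$ eventually, we have $T_n\to\infty$ and $T_n\le4^n$ for large $n$.

**Lemma 5:** For large $n$, $S=2^n$, and $I=[S,s_1]\subset[S,2S]$,

$$S\int_ID\le\frac C{T_n}\Big(\Phi_n+n^2+S\int_I(\delta^2+\|uc\|^2)\Big).$$

**Proof:** Write $\mu=\mu_n$ and $T=T_n$. An unsettled neuron has $|u|<2$, or the angle between $z$ and $G_*$ exceeds $\pi/3$. In both cases $sg\le2|r|+2$. So $\mathbb E[g^2\mathbf 1_{\mathcal U}]\le C\mu$ throughout $I$. Splitting at $g=\mu^{1/3}$ and using Lemma 3, and then Cauchy–Schwarz, we get

$$\mathbb P(\mathcal U)\le CT^{-4},\qquad\mathbb E[g\mathbf 1_{\mathcal U}]\le CT^{-2}\sqrt\mu.\tag{6}$$

Lemma 4 now gives

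$$\mathbb E\,\nu(I)\le CT^{-2}\Big(\sqrt\mu+\int_I(\delta^2+\|uc\|^2)\Big).\tag{7}$$

The times in $\mathcal E$ contribute $\mathbb E\nu(I)$ to $\int_ID$. At any other contributing time $s$, the neuron is in $Z$ and $(g+\delta)^2\le4g^2$. Let $I_s=[s-T/g,\,s+T/g]$. There are three cases.

*(i) $I_s\not\subset I$.* Then $g\le\min(1,T/\operatorname{dist}(s,\partial I))$. By (6), these times contribute at most $CT^{-1}\sqrt\mu\log S$.

*(ii) $I_s\subset I$ and $\nu(I_s)>\varepsilon g$.* Then $g^2\le g\nu(I_s)/\varepsilon$. By Fubini's theorem, these times contribute at most $CT\,\mathbb E\nu(I)$.

*(iii) $I_s\subset I$ and $\nu(I_s)\le\varepsilon g$.* We show that for fixed $s$ and $w$ this case has probability at most $Ce^{-T}$.

Here $\int_{I_s\cap\mathcal E}(g+\delta)\le\varepsilon$. While $|u|<2$, we have $|u'|\le g+\delta$ and $|\beta'|\le2(g+\delta)$. So an excursion from $Z$, forwards or backwards in time, changes $u$ by at most $\varepsilon$ and $\beta$ by at most $2\varepsilon$. The neuron therefore stays in one of the two boxes

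$$|u|\le5\varepsilon,\qquad|\beta\mp\pi/2|\le5\varepsilon$$

throughout $I_s$. In particular, all loud times of $I_s$ lie in $\mathcal E$, and $\int_{I_s}\delta\mathbf 1_{\rm loud}\le\varepsilon$.

In the box, the Jacobian of the vector field is

$$\begin{pmatrix}0&c\\c&-ua\end{pmatrix}=\mp g\begin{pmatrix}0&1\\1&0\end{pmatrix}+E,\qquad\|E\|_{\rm op}\le m:=C_1(\varepsilon g+\delta\mathbf 1_{\rm loud}),$$

with $C_1$ absolute. Let $\chi(\sigma)\le1$ be the distance between two trajectories of this kind, with the same $w$ and in the same box. Apply variation of constants to their difference, from the left endpoint for the stable component and from the right endpoint for the unstable one. This gives

$$\chi(\sigma)\le2e^{-g\operatorname{dist}(\sigma,\partial I_s)}+\int_{I_s}e^{-g|\sigma-\tilde\sigma|}m(\tilde\sigma)\chi(\tilde\sigma)\,d\tilde\sigma .$$

So $\chi_*=\max_{\sigma\in I_s}\chi(\sigma)e^{g\operatorname{dist}(\sigma,\partial I_s)/2}$ satisfies $\chi_*\le2+5C_1\varepsilon\chi_*$. Choose $\varepsilon$ with $10C_1\varepsilon\le1$. Then $\chi(s)\le4e^{-T/2}$.

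The positions at time $s$ in case (iii) thus lie in two sets of diameter at most $4e^{-T/2}$ inside $\{|u|\le1\}$. Lemma 1 gives the probability bound. This case contributes at most $CSe^{-T}\le CS\mu/T$.

Add the contributions, insert (7), and multiply by $S$. Since $S\sqrt\mu\log S\le\Phi_n+n^2$, the lemma follows. ∎

### B.4 A first bound for the remainder

Integrate (5) and apply Lemma 5. For large $n$ and $2^n\le s\le2^{n+1}$,

$$\Phi(s)-\Phi(2^n)+\frac12\int_{2^n}^s\sigma\|uc\|^2d\sigma\le\int_{2^n}^s(H-H_*-\sigma Q)\,d\sigma+\frac C{T_n}\Big(\Phi_n+n^2+\int_{2^n}^s\sigma Q\,d\sigma\Big).\tag{8}$$

For any positive numbers $\pi_k$, Gibbs' inequality says

$$H\le-\sum_kp_k\log\pi_k+\sum_k\pi_k-1.\tag{9}$$

Take $\pi_k=p_k^*$ if $p_k^*>0$, and $\pi_k=1/s$ otherwise. Then $H-H_*\le C\delta\log s+M/s$, so $H-H_*-sQ/2\le C(\log s)^2/s$. For large $n$, (8) therefore implies

$$\Phi(s)-\Phi(2^n)+\frac14\int_{2^n}^s\sigma(Q+\|uc\|^2)\,d\sigma\le Cn^2+C\Phi_n/T_n.\tag{10}$$

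Since $\Phi(2^n)\le\Phi_{n-1}$, we get

$$\Phi_n\le(1+C/T_n)(\Phi_{n-1}+Cn^2).$$

As $T_n\to\infty$, this first gives $\Phi_n=O(2^n)$. Then $1/T_n$ decays geometrically, and the same recursion gives $\Phi_n=O(n^3)$.

Let $s_0$ be a large power of two. Summing (10) and using Cauchy–Schwarz, we obtain

$$\|r\|^2+\int_{s_0}^s\sigma(Q+\|uc\|^2)\,d\sigma=O(\log^3s),\qquad\int_{s_0}^s(\delta+\|uc\|)\,d\sigma=O(\log^2s).\tag{11}$$

In particular, $s^{-\theta}(1/s+\delta+\|uc\|)$ is integrable on $[s_0,\infty)$ for every $\theta>0$. Also $\delta\to0$, by (4) and Pinsker's inequality. The last term in (8) is now summable in $n$, so

$$\Phi(s)+\frac12\int_{s_0}^s\sigma\|uc\|^2d\sigma\le C+\int_{s_0}^s(H-H_*-\sigma Q)\,d\sigma.\tag{12}$$

### B.5 The sharp bound

Let

$$\mathcal S=\{k:p_k^*>0\},\qquad\mathcal A=\{k:\Delta_k=0\},\qquad\mathcal D=\mathcal A\setminus\mathcal S .$$

The training set is degenerate exactly when $\mathcal D\ne\emptyset$. Put $\tau(s)=\log(s/\log s)$ in that case, and $\tau=1$ otherwise.

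**Lemma 6:** $\|r\|^2+\int_{s_0}^s\sigma\|uc\|^2d\sigma=O(\tau(s)^2)$.

**Proof:** *Step 1: amplitude and phase estimates.* Write $z=|u|v$ with $v=\pm e^{ib}$, and put $\rho=g(|u|-sg)$. Then $|\rho|\le|r|$ and $|G_*-gv|\le2|r|/s$. Since $|u|'=G\cdot v$ at almost every time,

$$G_*\cdot(G-G_*)-\rho'=G\cdot(G_*-gv)=\tfrac12|G_*-gv|^2+(G-G_*)\cdot(G_*-gv).$$

Therefore

$$\mathbb E\,\big|\rho'-G_*\cdot(G-G_*)\big|\le2\|r\|^2/s^2+2\delta\|r\|/s.\tag{13}$$

By (11), the right side is integrable even after multiplication by $\tau$.

Next, expand $uc=\Im(\bar zG)$ with $z=sG_*+r$. This gives

$$\Im\big(\bar G_*(z-sG)\big)=-uc+\Im\big(\bar r(G-G_*)\big).\tag{14}$$

*Step 2: splitting the entropy term.* Define $\lambda\in\mathbb R^{\mathcal A}$ by $\lambda=\mathbf 1_{\mathcal D}$ in the degenerate case, and by $\lambda_k=-\log p_k^*$ otherwise. Let

$$\mathcal T=\{\eta\in\mathbb R^{\mathcal A}:G_\eta\cdot G_*=0\text{ almost surely}\}.$$

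The vectors $(\langle\xi G_*,\phi_k\rangle)_{k\in\mathcal A}$, for bounded real random variables $\xi$, form a linear space with orthogonal complement $\mathcal T$. So they fill $\mathcal T^\perp$.

Let $\eta$ maximize $\lambda\cdot\eta-\frac12\|G_\eta\|^2$ over the polyhedral cone $\{\eta\in\mathcal T:\eta_k\ge0\text{ on }\mathcal D\}$. The optimality conditions give $\lambda\cdot\eta=\|G_\eta\|^2$. They also give a bounded real $\xi$ such that $\zeta=\xi G_*+G_\eta$ satisfies

$$\langle\zeta,\phi_k\rangle=\lambda_k\ \text{ on }\mathcal S,\qquad\langle\zeta,\phi_k\rangle\ge\lambda_k\ \text{ on }\mathcal D .$$

Write $\mathrm{err}$ for any nonnegative function whose integral over $[s_0,s]$ is $O(\tau(s)^2)$. In the degenerate case this includes $\delta$ and $(\log s)/s$.

Apply (9) with $\pi_k=p_k^*$ on $\mathcal S$, $\pi_k=e^{-\tau}$ on $\mathcal D$, and $\pi_k=e^{-s\Delta_k}$ outside $\mathcal A$:

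$$H-H_*\le-\sum_{\mathcal S}(p_k-p_k^*)\log p_k^*+\tau\sum_{\mathcal D}p_k+s\sum_kp_k\Delta_k+\mathrm{err}.$$

In both cases, the first two terms on the right are together at most

$$\tau\langle\zeta,G-G_*\rangle+C\tau\sum_{k\notin\mathcal A}p_k+\mathrm{err}.$$

For large $s$ we have $C\tau\le s\Delta_k$ outside $\mathcal A$. Hence

$$H-H_*-sQ\le\tau\langle\xi G_*,G-G_*\rangle+\Big[\tau\langle G_\eta,G-G_*\rangle-s\|G-G_*\|^2\Big]+\mathrm{err}.\tag{15}$$

*Step 3: the bracket in (15) is at most $\mathrm{err}$.* We have $\sum_k\eta_k=\gamma^{-2}\langle G_\eta,G_*\rangle=0$. So (3) gives

$$\langle G_\eta,z\rangle=-\sum_k\eta_k\log p_k+O(L).$$

On $\mathcal S$, $\log p_k=\log p_k^*+O(\delta)$. On $\mathcal D$, $\eta_k\ge0$ and $-\log p_k\ge\tau-p_ke^\tau\ge\tau-\delta s/\log s$. In both the degenerate and the nondegenerate case, it follows that

$$\frac\tau s\langle G_\eta,z\rangle\ge\frac{\tau^2}s\|G_\eta\|^2-\mathrm{err}.\tag{16}$$

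Since $G_\eta$ is bounded and pointwise orthogonal to $G_*$, (14) gives

$$|G_\eta\cdot(z-sG)|\le C(|uc|+\delta|r|)/g .$$

Use this where $g\ge s^{-1/4}$. Elsewhere use $|z-sG|\le|r|+s\delta$ and Lemma 3. We get

$$|\langle G_\eta,z-sG\rangle|\le Cs^{1/4}(\|uc\|+\delta\|r\|)+Cs^{-1/(8M)}(\|r\|+s\delta).$$

By (11), this is integrable after multiplication by $\tau/s$. So we may replace $z$ by $sG$ in (16). Since $\langle G_\eta,G_*\rangle=0$,

$$\tau\langle G_\eta,G-G_*\rangle+\mathrm{err}\ \ge\ \frac{\tau^2}s\|G_\eta\|^2\ \ge\ 2\tau\langle G_\eta,G-G_*\rangle-s\|G-G_*\|^2 .$$

This is the claim of Step 3.

*Step 4: conclusion.* By (13), the first term on the right of (15) equals $\tau\,(\mathbb E[\xi\rho])'$ up to an integrable function. Integrate by parts, using that $\tau$ is nondecreasing and $|\rho|\le|r|$. Then (12) becomes

$$\|r(s)\|^2+\int_{s_0}^s\sigma\|uc\|^2d\sigma\le C\tau(s)^2+C\tau(s)\max_{[s_0,s]}\|r\| .$$

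Taking the maximum over earlier times gives $\max_{[s_0,s]}\|r\|\le C\tau(s)$, and the lemma follows. ∎

### B.6 Completion of the proof

*Part 1.* By Lemma 6, $q_k=s(\gamma^2+\Delta_k)+O(\tau)$. Thus $dt/ds=\exp(\gamma^2s+O(\tau))$, and integration gives $\log t=\gamma^2s+O(\tau)$. Now

$$R_t(x)=(\gamma^2s-\log t)\,h(x)+\mathbb E\,\Re(re^{iw\cdot x}).\tag{17}$$

So $\sup_x|R_t(x)|=O(\tau)$. This proves part 1 and the boundedness in part 2.

*Part 2.* The Riemann–Lebesgue lemma, applied after conditioning on $w$, shows that $\mathbb E[re^{iw\cdot x}]\to0$ for each integrable $r$. The convergence is uniform on compact subsets of $L^1$. By (17), it suffices to show that $\{r(s):s\ge0\}$ is relatively compact in $L^1$. By continuity in $s$, we need only consider sequences $s_j\to\infty$.

Lemma 6 gives $\epsilon_j:=s_j\int_{s_j}^\infty\|uc\|^2\to0$. Choose $\tilde s_j\in[s_j,s_j+1/s_j]$ at which $\|uc\|^2\le\epsilon_j$. By (2), $\mathbb E|r'|\le2+Cs\|uc\|$, so

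$$\mathbb E|r(\tilde s_j)-r(s_j)|\le2/s_j+C\sqrt{\epsilon_j}\to0 .$$

We may therefore work along $\tilde s_j$. Consider the two components of $\bar G_*r$.

- By (14), $\Im(\bar G_*r)=s\,\Im(\bar G_*G)+o(1)$ in $L^1$. The main term lies in the span of the $\Im(\bar G_*\phi_k)$.
- The identity $|r|^2=(|u|-sg)^2+2s(g|u|-G_*\cdot z)$ gives $|\Re(\bar G_*r)-\rho|\le|r|^2/(2s)$. By (13), $\rho$ is the sum of an $L^1$-convergent term and an element of the span of the $G_*\cdot\phi_k$.

So the $L^1$-bounded sequence $\bar G_*r(\tilde s_j)$ is a convergent sequence plus a sequence in a fixed finite-dimensional space. It therefore has a convergent subsequence. Since $g>0$ almost surely, $r$ converges in probability along this subsequence. Being bounded in $L^2$, it converges in $L^1$.

*Part 3.* Take $k\in\mathcal D$ and $l\in\mathcal S$. By (3),

$$y_kR_t(x_k)-y_lR_t(x_l)=q_k-q_l=\log(p_l/p_k)+o(1).$$

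We have $p_l\to p_l^*>0$. By (11), every late dyadic interval contains an $s$ with $p_k\le\delta\le C(\log s)^2/s$. At these times the right side is at least $(1-o(1))\log s$, and $\log s\sim\log\log t$.

*The null set.* The function $h$ is the kernel interpolant of the labels on $\mathcal S$. For a fixed index set $\mathcal S$ and fixed points $(x_l)_{l\in\mathcal S}$, this interpolant is real analytic and vanishes at infinity. So it takes the values $\pm1$ only on a null set. Degeneracy puts some other $x_k$ in that set. Fubini's theorem and a union over $\mathcal S$ finish the proof. ∎

## C PROOFS OF COROLLARY 2 AND THEOREM 3

**Proof of Corollary 2:** If $|x-x_k|_\Sigma\ge\varrho_t+C'$ with $C'\ge0$, then $K(x-x_k)\log t\le e^{-C'^2/2}$. Together with part 2 of Theorem 1, this proves the first claim.

For almost every $x$, the numbers $x^T\Sigma x_k$ are distinct. Then a single term dominates $h(\varrho_tx)$ as $t\to\infty$, and

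$$|h(\varrho_tx)|\log t=(\log t)^{1-|x|_\Sigma^2+o(1)} .$$

Since $R_t$ is bounded, the second claim follows. ∎

**Proof of Theorem 3:** Write $\mathbb E_N$ and $\|\cdot\|_N$ for the empirical average and norm. The path $p(s)$ now depends on the sample, so we make Lemma 1 uniform over paths.

Fix $S$ and $\theta$. The measurable paths from $[0,S]$ to the simplex form a compact metrizable space in the weak-* topology. For a fixed initial neuron, the solution of (2) depends continuously on the path. Indeed, the solutions are equi-Lipschitz, and every uniform limit solves the limiting integral equation, whose solution is unique.

So $J_\theta$ is a bounded function of the initial neuron that depends continuously on a parameter in a compact metric space. The parameter consists of the path, the time $s\le S$, and the simplex vector at which $J_\theta$ is evaluated. Such a family satisfies the uniform strong law of large numbers (van der Vaart, 1998, Example 19.8). By Lemma 1, almost surely

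$$\limsup_{N\to\infty}\ \sup_{s\le S}\mathbb E_NJ_\theta\le C\theta .$$

Almost surely, the empirical Gram matrix converges, and hence so do its minimizer $p^*$ and its value $\gamma$. Also $\|u_0\|_N$ stays bounded. Apply Lemma 2 and let $N\to\infty$, then $S\to\infty$, then $\theta\to0$, along countable sequences. With $G_*$ formed from the population minimizer, we obtain

$$\epsilon_N:=\limsup_{s\to\infty}\|z/s-G_*\|_N\longrightarrow0 .$$

Let $K_N(x)=\mathbb E_N\cos(w\cdot x)$. As in (Rahimi & Recht, 2007), $K_N-K\to0$ almost surely, uniformly on the balls of radius $d_N+2\max_k|x_k|$. To see this, note that the Lipschitz constants $\mathbb E_N|w|$ are bounded and that nets of fixed mesh have $e^{o(N)}$ points. Hoeffding's inequality and the Borel–Cantelli lemma then apply.

Since $\mathbb E_N\Re(G_*e^{iw\cdot x})=\sum_kp_k^*y_kK_N(x-x_k)$, it follows that

$$\limsup_{s\to\infty}\ \sup_x\Big|\frac{f^N(x)}{\kappa_Ns}-\gamma^2h(x)\Big|\le\epsilon_N+o_N(1),$$

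where $x$ ranges over the training points and the ball of radius $d_N$. We also have

$$e^{\min_kq_k}/M\le dt/ds\le1+e^{\min_kq_k}.$$

So all limit points of $\log t/(\kappa_Ns)$ lie within $o_N(1)$ of $\gamma^2$. This proves the convergence.

For the last claim, fix a unit vector $v$ and an integer $m\ge16\pi/\gamma$. Dirichlet's simultaneous approximation theorem gives an integer $1\le n\le m^N$ such that $nN\,w_j\cdot v$ is within $2\pi/m$ of $2\pi\mathbb Z$ for every $j\le N$. Put $x=x_1+nNv$. For large $N$ and then large $t$,

$$|f_t^N(x)-f_t^N(x_1)|\le\frac{2\pi}m\kappa_N\|u\|_N\le\frac{4\pi}{m\gamma}\log t\le\frac14\log t,$$

while $|f_t^N(x_1)|\ge\frac34\log t$. Thus $|f_t^N(x)|\ge\frac12\log t$. But $N-|x_1|\le|x|\le e^{CN}$, so $h(x)\to0$ as $N\to\infty$. ∎

## D PROOF OF PROPOSITION 4

Existence and uniqueness follow as in Appendix B. Driving the neurons with $p=(\frac12,\frac12)$ preserves the symmetry $b\mapsto-b$ of their law, and therefore gives $f(x_1)=f(-x_1)$. So this is the actual solution.

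Put $\vartheta=w\cdot x_1$ and $\lambda=|x_1|^2$. In the time $s$,

$$u'=\cos b\cos\vartheta,\qquad b'=-u\sin b\cos\vartheta,\qquad\vartheta'=-\lambda u\cos b\sin\vartheta .$$

The quantities $A=e^{u^2}\sin^2b$ and $B=e^{\lambda u^2}\sin^2\vartheta$ are conserved. With $P(u)=(1-Ae^{-u^2})(1-Be^{-\lambda u^2})$, we have

$$u'^2=P(u),\qquad u''=\tfrac12\,\partial_uP(u)=u\,(\sin^2b\cos^2\vartheta+\lambda\cos^2b\sin^2\vartheta).$$

Hence $u^2$ is convex in $s$. If it does not tend to infinity, then $u$ converges, and its limit must be a double zero of $P$. That requires $A=1$, $B=1$ or $B=A^\lambda$. Each of these events has probability zero, because $(u_0,b_0,\vartheta_0)$ has a density.

So almost surely $|u|\to\infty$. The conservation laws then give $\sin b\to0$ and $\sin\vartheta\to0$. Consequently $|u'|\to1$, $|u|/s\to1$ and $uu'/s\to1$. For odd $n$, we also have $\cos(n\vartheta+b)-\cos\vartheta\cos b\to0$. Therefore

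$$u\cos(n\vartheta+b)/s\to1\quad\text{almost surely}.$$

Since $|u|\le|u_0|+s$, dominated convergence gives $f_t(nx_1)/s\to1$. Finally, $dt/ds=(1+e^{f_t(x_1)})/2$ implies $\log t\sim s$. ∎
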